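# A short proof of the singular value formulas for the minimal and the orthogonal residual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real nonsingular linear system, in exact arithmetic, Sadok expressed the convergence rates of the minimal residual and the orthogonal residual methods through the singular values of two Hessenberg matrices. We give a short, self-contained proof of his theorem. Both residual norms are read from the determinant of one triangular matrix. The remaining identities come from changing one diagonal entry of a Gram matrix. The proof covers every step up to termination, and applies to the orthogonal residual method whenever its iterates exist.

**Keywords:** GMRES, FOM, Krylov subspace methods, Ritz singular values

**AMS subject classification:** 65F10

## 1. Introduction

This paper concerns the residual norms of two Krylov subspace methods, the minimal residual method (MR) and the orthogonal residual method (OR). Their usual implementations are GMRES, due to Saad and Schultz [9], and FOM, due to Saad [8]. The two methods are compared in [2,4].

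Sadok [10, theorem 7] proved that the ratios of their residual norms are determined by the singular values of the square and the rectangular Arnoldi matrices. He writes the norms as quotients of determinants of Krylov matrix products by Cramer's rule, and links these quotients by Sylvester's identity. He then converts them into determinants of the Arnoldi matrices through the QR factorization of the Krylov matrix.

Two other known descriptions of the norms lead to the same theorem. The first uses Givens rotations [2,9]. One constructs the rotations by induction, follows their action on the right-hand side, and compares the triangular factors of the two Arnoldi matrices. The second uses a left null vector of the rectangular matrix, whose entries are the values at zero of orthonormal polynomials; see [11], [1, section 2], and [7, theorem 3.12] as restated in [3]. It relates the two norms very quickly. To reach the singular values, however, one must still express the last entry and the length of that vector as determinants, for instance by a characteristic polynomial formula and the Cauchy–Binet formula.

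Our proof needs none of these constructions or identities. We put the coordinates of a residual in front of the rectangular Arnoldi matrix. The determinant of the resulting square matrix is the same for every vector of the search space, and evaluating it at the initial guess, the MR iterate and the OR iterate gives both norms.

The ingredients are classical. The expression of a distance as a quotient of volumes can be found in [5]. It underlies [10, theorem 1] and the singular value formulas for least squares residuals of Liesen, Rozložník and Strakoš [6]. The triangular matrix that we use occurs in Walker's implementation of GMRES [12], and the trace argument in lemma 1 is Sadok's. We claim no new formula, and in particular theorem 1 below can be deduced from the computations in [1, section 2]. Our contribution is the shorter derivation.

Section 2 defines the methods. Section 3 contains the two computations on which the proof rests. In section 4 we obtain Sadok's theorem by division, and then recover the bounds that he drew from it.

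All computations are exact. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_j$ for the $j$th column of an identity matrix. Empty products and determinants of order zero equal 1.

## 2. Definitions and preliminaries

Let $A\in\mathbb{R}^{n\times n}$ be nonsingular, and let $x_0$ be an initial guess for the system $Ax=b$, with $r_0=b-Ax_0\neq0$. Put
$$\mathcal K_k=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}.$$
Each method selects $x_k\in x_0+\mathcal K_k$ by a Petrov–Galerkin condition on the residual $r_k=b-Ax_k$:
$$r_k^{\rm MR}\perp A\mathcal K_k,\qquad r_k^{\rm OR}\perp\mathcal K_k. \tag{2.1}$$
We set $r_0^{\rm MR}=r_0^{\rm OR}=r_0$. Let $m$ be the first index for which $\mathcal K_{m+1}=\mathcal K_m$. Both methods end at step $m$, so we consider $1\leqslant k\leqslant m$.

The Gram–Schmidt process applied to $r_0,\dots,A^{m-1}r_0$ gives orthonormal vectors $q_1,\dots,q_m$. We set $q_{m+1}=0$, $Q_k=[q_1,\dots,q_k]$ and $h_{i,j}=q_i^{\rm T}Aq_j$. Then $h_{i,j}=0$ for $i>j+1$, because $Aq_j\in\mathcal K_{j+1}$. Also $h_{j+1,j}>0$ for $j<m$, because $Aq_j$ is a positive multiple of $A^jr_0$ modulo $\mathcal K_j$, while $h_{m+1,m}=0$. The two Arnoldi matrices are the Hessenberg matrices
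$$H_k=Q_k^{\rm T}AQ_k,\qquad \overline H_k=Q_{k+1}^{\rm T}AQ_k=\begin{pmatrix}H_k\\ h_{k+1,k}\,e_k^{\rm T}\end{pmatrix}. \tag{2.2}$$

The coordinate map $v\mapsto Q_{k+1}^{\rm T}v$ preserves inner products on $\mathcal K_{k+1}$. This holds for $k=m$ too, the last coordinate then being zero. The columns of $\overline H_k$ are the coordinates of $Aq_1,\dots,Aq_k$. Hence
$$G_k=\overline H_k^{\rm T}\overline H_k=(AQ_k)^{\rm T}(AQ_k) \tag{2.3}$$
is positive definite, and its leading block of order $k-1$ is $G_{k-1}$.

The residual $r$ of a vector $x_0+Q_ky$ lies in $\mathcal K_{k+1}$ and has coordinates
$$t=\|r_0\|e_1-\overline H_ky,\qquad \|t\|=\|r\|. \tag{2.4}$$
In these coordinates, (2.1) becomes
$$\overline H_k^{\rm T}t=0\quad\text{(MR)},\qquad t_1=\dots=t_k=0\quad\text{(OR)}. \tag{2.5}$$
These are linear systems for $y$, with matrices $G_k$ and $H_k$. So the MR iterate is always defined, and the OR iterate is defined when $H_k$ is nonsingular.

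Following [10], the singular values $\alpha_1^{(k)}\geqslant\dots\geqslant\alpha_k^{(k)}$ of $H_k$ are called the Ritz singular values. The singular values $\beta_1^{(k)}\geqslant\dots\geqslant\beta_k^{(k)}$ of $\overline H_k$ are called the Ritz adjacent singular values. Their products are
$$\pi_k=\prod_{i=1}^k\alpha_i^{(k)}=|\det H_k|,\qquad \overline\pi_k=\prod_{i=1}^k\beta_i^{(k)}=\sqrt{\det G_k}>0,$$
with $\pi_0=\overline\pi_0=1$.

## 3. Basic identities

### 3.1. One determinant for the two residual norms

**Theorem 1.** Let $0\leqslant k\leqslant m$ and $d_k=\|r_0\|\prod_{j=1}^k h_{j+1,j}$. Then

1. $\overline\pi_k\,\|r_k^{\rm MR}\|=d_k$.
2. $\pi_k\,\|r_k^{\rm OR}\|=d_k$ if $\pi_k\neq0$.

*Proof.* The case $k=0$ is immediate. For $k\geqslant1$, the square matrix $[\,\|r_0\|e_1,\ \overline H_k]$ is upper triangular, with determinant $d_k$. Subtracting a combination of the other columns from the first does not change the determinant. Therefore, for every $t$ of the form (2.4),
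$$\det M=d_k,\qquad\text{where } M=[\,t,\ \overline H_k].$$
By (2.5), for the MR and the OR residual respectively,
$$M^{\rm T}M=\begin{pmatrix}\|r_k^{\rm MR}\|^2&0\\0&G_k\end{pmatrix}
\qquad\text{and}\qquad
M=\begin{pmatrix}0&H_k\\ \pm\|r_k^{\rm OR}\|&h_{k+1,k}\,e_k^{\rm T}\end{pmatrix}.$$
Taking determinants gives the two statements. □

### 3.2. Sums and products of the Ritz singular values

**Lemma 1.** For $1\leqslant k\leqslant m$,
$$h_{k+1,k}^2=\sum_{i=1}^k\Bigl({\beta_i^{(k)}}^2-{\alpha_i^{(k)}}^2\Bigr)
\qquad\text{and}\qquad
h_{k+1,k}^2\,\overline\pi_{k-1}^{\,2}=\overline\pi_k^{\,2}-\pi_k^2. \tag{3.1}$$

*Proof.* By (2.2), $H_k^{\rm T}H_k$ is obtained from $G_k$ by subtracting $h_{k+1,k}^2$ from the last diagonal entry. This lowers the trace by $h_{k+1,k}^2$, which is the first identity. It lowers the determinant by $h_{k+1,k}^2$ times the cofactor of that entry. The cofactor is $\det G_{k-1}=\overline\pi_{k-1}^{\,2}$, which gives the second identity. □

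## 4. Convergence rates of the two methods

We can now prove the main result, which is theorem 7 of [10].

**Theorem 2** (Sadok). Let $1\leqslant k\leqslant m$.

1. We have
$$\frac{\|r_k^{\rm MR}\|}{\|r_{k-1}^{\rm MR}\|}
=\frac{\prod_{i=1}^{k-1}\beta_i^{(k-1)}}{\prod_{i=1}^{k}\beta_i^{(k)}}\sqrt{\sum_{i=1}^k\Bigl({\beta_i^{(k)}}^2-{\alpha_i^{(k)}}^2\Bigr)}
=\sqrt{1-\prod_{i=1}^k\frac{{\alpha_i^{(k)}}^2}{{\beta_i^{(k)}}^2}}.$$

2. If $\alpha_k^{(k)}\neq0$ and, when $k>1$, $\alpha_{k-1}^{(k-1)}\neq0$, then
$$\frac{\|r_k^{\rm OR}\|}{\|r_{k-1}^{\rm OR}\|}
=\frac{\prod_{i=1}^{k-1}\alpha_i^{(k-1)}}{\prod_{i=1}^{k}\alpha_i^{(k)}}\sqrt{\sum_{i=1}^k\Bigl({\beta_i^{(k)}}^2-{\alpha_i^{(k)}}^2\Bigr)}.$$

3. If $\alpha_k^{(k)}\neq0$, then
$$\|r_k^{\rm MR}\|=\|r_k^{\rm OR}\|\,\prod_{i=1}^k\frac{\alpha_i^{(k)}}{\beta_i^{(k)}}.$$

*Proof.* Since $d_k=h_{k+1,k}\,d_{k-1}$ and $d_{k-1}>0$, theorem 1 gives, under the respective hypotheses,
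$$\frac{\|r_k^{\rm MR}\|}{\|r_{k-1}^{\rm MR}\|}=\frac{\overline\pi_{k-1}}{\overline\pi_k}\,h_{k+1,k},\qquad
\frac{\|r_k^{\rm OR}\|}{\|r_{k-1}^{\rm OR}\|}=\frac{\pi_{k-1}}{\pi_k}\,h_{k+1,k},\qquad
\|r_k^{\rm MR}\|=\frac{\pi_k}{\overline\pi_k}\,\|r_k^{\rm OR}\|. \tag{4.1}$$
The last relation is part 3. Substituting for $h_{k+1,k}$ from the first identity in (3.1) gives part 2 and the first equality of part 1. By the second identity in (3.1), the first ratio in (4.1) equals $\sqrt{1-\pi_k^2/\overline\pi_k^{\,2}}$, which is the remaining equality. □

**Remarks.**

1. In [10], part 3 is written as a formula for $\|r_k^{\rm MR}\|/\|r_k^{\rm OR}\|$. The two forms are equivalent for $k<m$. The form above also makes sense for $k=m$, where both residuals vanish.

2. Part 1 makes no assumption on $H_k$. It shows that the MR method stagnates at step $k$ exactly when $H_k$ is singular.

3. Let $k<m$ and $\pi_k\neq0$. Dividing the second identity in (3.1) by $d_k^2$ gives
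$$\|r_k^{\rm MR}\|^{-2}=\|r_{k-1}^{\rm MR}\|^{-2}+\|r_k^{\rm OR}\|^{-2}.$$
This is the known relation between peaks and plateaus [2,4], which we have not used in the proof.

**Example 1.** Let $A$ have ones on its diagonal and first subdiagonal and zeros elsewhere, and let $r_0=e_1$. Then $m=n$ and $q_j=e_j$ for $j\leqslant n$. For $k<n$ we have $h_{k+1,k}=\pi_k=d_k=1$, so lemma 1 gives $\overline\pi_k^{\,2}=k+1$. By theorem 1, $\|r_k^{\rm OR}\|=1$ and $\|r_k^{\rm MR}\|=1/\sqrt{k+1}$. This is the extremal behavior described in [3].

Sadok combines his theorem with interlacing inequalities to obtain four bounds [10, theorem 8]. They also follow directly from (4.1).

**Theorem 3** (Sadok). Let $1\leqslant k\leqslant m$ and $\sigma_1=\|A\|$, and recall that $h_{k+1,k}$ is given by (3.1). Then

1. $\displaystyle\frac{\|r_k^{\rm MR}\|}{\|r_{k-1}^{\rm MR}\|}\leqslant\sqrt{1-\bigl(\alpha_k^{(k)}/\beta_1^{(k)}\bigr)^2}\leqslant\sqrt{1-\bigl(\alpha_k^{(k)}/\sigma_1\bigr)^2}$.

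2. $\displaystyle\frac{\|r_k^{\rm OR}\|}{\|r_{k-1}^{\rm OR}\|}\leqslant\frac{h_{k+1,k}}{\alpha_k^{(k)}}$ if $\pi_{k-1}\pi_k\neq0$.

3. $\displaystyle\|r_k^{\rm OR}\|\leqslant\frac{\beta_1^{(k)}}{\alpha_k^{(k)}}\,\|r_k^{\rm MR}\|\leqslant\frac{\sigma_1}{\alpha_k^{(k)}}\,\|r_k^{\rm MR}\|$ if $\pi_k\neq0$.

4. $\displaystyle\frac{\|r_k^{\rm MR}\|}{\|r_{k-1}^{\rm MR}\|}\leqslant\frac{h_{k+1,k}}{\beta_k^{(k)}}$.

*Proof.* The cofactor formula for the last diagonal entry of an inverse gives
$$\frac{\overline\pi_{k-1}^{\,2}}{\overline\pi_k^{\,2}}=e_k^{\rm T}G_k^{-1}e_k\leqslant\frac1{{\beta_k^{(k)}}^2}
\qquad\text{and, if }\pi_k\neq0,\qquad
\frac{\pi_{k-1}}{\pi_k}=|e_k^{\rm T}H_k^{-1}e_k|\leqslant\frac1{\alpha_k^{(k)}}.$$
With (4.1), this proves parts 4 and 2.

If $\pi_k=0$, all three terms in part 1 equal 1. Otherwise, the matrix $F=\overline H_kH_k^{-1}$ consists of the identity followed by one row $f^{\rm T}$. The eigenvalues of $F^{\rm T}F=I+ff^{\rm T}$ are $1,\dots,1,1+\|f\|^2$, so its determinant equals its largest eigenvalue. Thus
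$$\frac{\overline\pi_k}{\pi_k}=\sqrt{\det(F^{\rm T}F)}=\|F\|\leqslant\frac{\beta_1^{(k)}}{\alpha_k^{(k)}}.$$
Moreover $\beta_1^{(k)}=\|AQ_k\|\leqslant\sigma_1$ by (2.3). Parts 1 and 3 now follow from the same parts of theorem 2. □
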